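# The Smallest Core Sets for Minimum-Volume Enclosing Axis-Aligned Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a finite set $\mathcal S\subset\mathbb R^n$, we ask how few of its points can certify the volume of its minimum-volume enclosing axis-aligned ellipsoid. It is known that $2n$ points certify it exactly, whereas $n-1$ points may certify nothing. For every size in between, we determine the logarithm of the worst-case volume ratio up to a factor $1+o(1)$. For fixed $\epsilon>0$, it follows that the optimal size of an $\epsilon$-core set is $\bigl(1+\frac{1}{1+2\log(1+\epsilon)}+o(1)\bigr)n$, and a deterministic polynomial-time algorithm attains this size. With only $n$ points, the worst-case ratio is $\exp((0.2252\ldots+o(1))\sqrt n)$.

**Keywords** Axis-aligned ellipsoids · Core sets · Carathéodory's theorem · Worst-case analysis

## 1 Introduction

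Axis-aligned ellipsoids are bounding regions that adapt to the scale of each coordinate and take only $2n$ numbers to store. Kumar and Yıldırım [1] studied the minimum-volume axis-aligned ellipsoid (MVAE) enclosing a point set, with applications to collision detection and machine learning in mind. In the latter setting, the points that determine the ellipsoid act as support vectors, and one wants as few of them as possible.

Let $V(\mathcal S)$ be the infimum of the volumes of the axis-aligned ellipsoids containing $\mathcal S\subset\mathbb R^n$, divided by the volume of the unit ball. A subset $\mathcal X\subseteq\mathcal S$ is an *$\epsilon$-core set* if $V(\mathcal S)\le(1+\epsilon)V(\mathcal X)$. For $\epsilon\in(0,1)$, the algorithm of [1] returns such a set with $O(n^4/\epsilon)$ points. It is also observed in [1, Sect. 4.2] that $2n$ points always determine the MVAE exactly, and we know of no smaller general bound for any fixed $\epsilon$. This raises a question that does not seem to have been considered: how far below $2n$ can one go by allowing an error?

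To answer it, we study

$$
L(n,k):=\sup_{\mathcal S}\ \min_{\mathcal X\subseteq\mathcal S,\ |\mathcal X|\le n+k}\ \log\frac{V(\mathcal S)}{V(\mathcal X)},
$$

where $\mathcal S$ ranges over the finite subsets of $\mathbb R^n$ with $V(\mathcal S)>0$. This quantity is infinite for $k<0$ and zero for $k\ge n$. Define

$$
\psi(t):=-t-\log(1-t),\qquad h(s):=\max_{0\le t<1}\Bigl\{(1-t)\sqrt{\psi(t)}-\frac s2\,\psi(t)\Bigr\},\quad s\ge0 .
$$

We prove that, as $n\to\infty$,

$$
L(n,k)=(1+o(1))\,\frac{n-k}{\sqrt n}\;h\!\left(\frac{k}{\sqrt n}\right)\qquad\text{uniformly for }0\le k<n \tag{1}
$$

(cf. Theorem 4.1). For $k\gg\sqrt n$, the right-hand side is asymptotic to $(n-k)/(2k)$, which gives the optimal core set size (cf. Theorem 4.2). For instance, about $1.84n$ points are necessary and sufficient for $\epsilon=0.1$, and about $1.42n$ for $\epsilon=1$. At the other end, $h(0)=0.2252\ldots$. Thus $n$ well-chosen points determine the geometric mean of the axis lengths up to a factor $1+O(n^{-1/2})$, although every set of $n-1$ points may have $V=0$.

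Core sets for unrestricted ellipsoids are studied in [2–4]. In the centered version of that problem, $\lceil(1+4/\delta)n\rceil$ points give a volume ratio of $(1+\delta)^n$ [4]. The closest analogues of (1) concern balls. Bădoiu and Clarkson [5] found optimal core sets for balls under a covering definition. Brandenberg and König [6] did so under a definition like ours, using an inequality of Henk [7]: the best $k+1$ points determine the circumradius up to the sharp factor $\sqrt{n(k+1)/(k(n+1))}$. For large $k$, the logarithm of the corresponding volume ratio is again asymptotic to $(n-k)/(2k)$. In this sense, each of the $n-1$ additional shape parameters of an axis-aligned ellipsoid costs one point when $k\gg\sqrt n$. The analogy ends when $k$ is of order $\sqrt n$, where it pays to give up accuracy in some axes in order to locate the center better.

Our upper bounds use Carathéodory–Steinitz pruning (see, e.g., [8]), which moves weights along a moment-preserving direction until one of them vanishes. We preserve only the second moments. The drift of the mean is controlled by a trace argument of a kind that is standard in the theory of $s$-numbers [9]. In the critical range, we add the drop step of [3] and a Gaussian perturbation within a subspace, a device familiar from discrepancy theory [10]. The worst-case examples are built from Paley's quadratic residue matrices [11].

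Section 2 expresses the problem in terms of variances. Section 3 gives the pruning algorithm and explicit bounds. Section 4 treats the critical range, constructs the examples, and proves (1). Open questions are collected in Sect. 5.

## 2 Dual Formulation

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, $e^i$ is the $i$th unit vector, and $x_+:=\max\{x,0\}$. Let $\mathcal S=\{x^1,\dots,x^m\}\subset\mathbb R^n$. A *weight vector* is a vector $\sigma\in\mathbb R^m$ with $\sigma\ge0$ and $e^T\sigma=1$. We associate with it

$$
u_j:=\sum_i\sigma_i(x^i_j)^2,\qquad v_j:=\sum_i\sigma_ix^i_j,\qquad w_j:=u_j-v_j^2,\qquad W(\sigma):=\prod_{j=1}^n w_j .
$$

If $W(\sigma)>0$, the *standardized points* $y^i$ are given by $y^i_j:=(x^i_j-v_j)/\sqrt{w_j}$. Each of their coordinates has mean 0 and variance 1 under $\sigma$. Expanding the variances gives the line search identity of [1]:

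$$
W\bigl((1-\beta)\sigma+\beta e^i\bigr)=W(\sigma)(1-\beta)^n\prod_{j=1}^n\bigl(1+\beta(y^i_j)^2\bigr). \tag{2}
$$

The first lemma is the duality theorem of [1, Sect. 2]. We include a proof because our subsets need not span $\mathbb R^n$ affinely.

**Lemma 2.1** *We have $V(\mathcal S)^2=n^n\max_\sigma W(\sigma)$. If $V(\mathcal S)>0$ and $\sigma$ is a maximizer, then $\|y^i\|^2=n$ whenever $\sigma_i>0$.*

*Proof* If some coordinate is constant on $\mathcal S$, both sides vanish. Otherwise, let $\sigma$ be a maximizer, so that $W(\sigma)>0$. If the ellipsoid $\{x:\sum_jd_j(x_j-c_j)^2\le1\}$ contains $\mathcal S$, then $\sum_jd_jw_j\le1$. By the arithmetic-geometric mean inequality, its squared scaled volume $\prod_jd_j^{-1}$ is at least $n^nW(\sigma)$.

Differentiating (2) at $\beta=0$ gives $\|y^i\|^2\le n$ for all $i$. Hence $c=v$ and $d_j=1/(nw_j)$ define an enclosing ellipsoid that attains the bound. The last assertion follows from $\sum_i\sigma_i\|y^i\|^2=n$. □

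We call $\mathcal S$ *normalized* if all its points have norm $\sqrt n$ and some weight vector has $v=0$ and $u=e$. In that case $\max W=1$. Ratios of $V$ are invariant under translations and coordinate scalings. By Lemma 2.1, we may therefore replace any $\mathcal S$ by the standardized support of a maximizer when proving upper bounds on $L$, and this set is normalized.

For normalized $\mathcal S$, put $D(\sigma):=-\log W(\sigma)$. Then

$$
2\log\frac{V(\mathcal S)}{V(\mathcal X)}=\min\{D(\sigma):\sigma\text{ is supported on }\mathcal X\}. \tag{3}
$$

**Lemma 2.2** *Let $\mathcal S$ be normalized, let $D=D(\sigma)<\infty$, and put $\phi(w):=w-1-\log w\ge0$. Then*

$$
D=\sum_{j}\phi(w_j)+\|v\|^2, \tag{4}
$$

$$
\sum_i\sigma_i\|x^i-y^i\|^2\le D,\qquad\|u-e\|\le2\sqrt D+D. \tag{5}
$$

*Proof* Identity (4) follows from $\sum_jw_j=n-\|v\|^2$. Since $\log w\le2(\sqrt w-1)$, we have $\phi(w)\ge(\sqrt w-1)^2$. The first inequality in (5) holds because its left-hand side equals $\sum_j[v_j^2+(\sqrt{w_j}-1)^2]$. The second follows from $|u_j-1|\le2\sqrt{\phi(w_j)}+\phi(w_j)+v_j^2$. □

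The two terms in (4) measure the error in the axes and the error in the center.

## 3 A Pruning Algorithm

Let $\sigma$ be a weight vector with support $\mathcal A$ and $W(\sigma)>0$. We shrink the support in two ways.

The first is to *delete* an index $i$ and renormalize. This corresponds to $\beta=-\sigma_i/(1-\sigma_i)$ in (2), so it multiplies $W$ by

$$
(1-\sigma_i)^{-n}\prod_j(1-c_j),\qquad\text{where }c_j:=\frac{\sigma_i(y^i_j)^2}{1-\sigma_i}. \tag{6}
$$

For the second, define

$$
K:=\Bigl\{z\in\mathbb R^{\mathcal A}:\ \sum_i\sigma_iz_i=0,\ \ \sum_i\sigma_iz_i(y^i_j)^2=0\ \text{ for all }j\Bigr\},\qquad Tz:=\sum_i\sigma_iz_iy^i .
$$

We have $\dim K\ge|\mathcal A|-n-1$. If $\sigma$ maximizes $W$, the first equation follows from the others by Lemma 2.1, so $\dim K\ge|\mathcal A|-n$.

A vector $z$ with $\|z\|_\infty=1$ and $\min_iz_i=-1$ is called a *drop direction*. For a drop direction $z\in K$, the weight vector $\sigma'_i:=\sigma_i(1+z_i)$ has a strictly smaller support, and

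$$
W(\sigma')=W(\sigma)\prod_j\bigl(1-(Tz)_j^2\bigr). \tag{7}
$$

The next lemma supplies good drop directions.

**Lemma 3.1** *Let $H\subseteq\mathbb R^{\mathcal A}$ be a subspace of dimension $d\ge1$, and let $Bz:=\sum_iz_ib^i$ with $b^i\in\mathbb R^n$. Given an inner product norm $\|\cdot\|_*$ on $H$, let $Z$ be a standard Gaussian vector in $(H,\|\cdot\|_*)$. Put $R_i:=(\mathbb EZ_i^2)^{1/2}$ and $R:=\max_iR_i$.*

(i) *There is a drop direction $z\in H$ with $\|z\|_*=1/R$.*

(ii) *If $\|Bz\|\le\|z\|_*$ on $H$, then $\mathbb E\|BZ\|^2\le\sum_iR_i\|b^i\|$.*

(iii) *There is a drop direction $z\in H$ with $\|Bz\|\le\frac1d\sum_i\|b^i\|$.*

*Proof* The standard deviation of a linear functional of $Z$ is its dual norm. Hence $R=\max\{\|z\|_\infty:\|z\|_*=1\}$, and multiplying a maximizer by $\pm1/R$ proves (i).

Under the hypothesis of (ii), $\langle b^i,BZ\rangle$ has standard deviation at most $\|b^i\|$. Apply the Cauchy–Schwarz inequality to each term of $\mathbb E\|BZ\|^2=\sum_i\mathbb E[Z_i\langle b^i,BZ\rangle]$.

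For (iii), if $B$ has a nonzero kernel vector in $H$, rescale it. Otherwise, take $\|z\|_*=\|Bz\|$. Then (ii) gives $d\le R\sum_i\|b^i\|$, and (i) applies. □

**Lemma 3.2** *If $\dim K\ge d>\sqrt n$, some drop direction in $K$ multiplies $W$ by at least $1-n/d^2$. If $\dim K>n$, some drop direction leaves $W$ unchanged.*

*Proof* Since $\sum_i\sigma_i\|y^i\|\le\sqrt n$, Lemma 3.1(iii) gives a drop direction with $\|Tz\|^2\le n/d^2$. The product in (7) is at least $1-\|Tz\|^2$. If $\dim K>n$, we can take $Tz=0$. □

Lemma 3.2 says nothing once at most $n+\sqrt n$ points remain. The following cruder estimate applies all the way down to $n$ points.

**Lemma 3.3** *Suppose that $\sigma$ maximizes $W$ and $|\mathcal A|=n+\ell$ with $\ell\ge1$. Then some weight vector $\sigma'$ supported on a proper subset of $\mathcal A$ satisfies $W(\sigma')\ge10^{-4}\min\{1,\ell^2/n\}\,W(\sigma)$.*

*Proof* Write $y^i=a^i+r^i$, where $a^i$ retains only one coordinate $j(i)$ of largest absolute value. Put $\Delta:=\sum_i\sigma_i\|r^i\|^2$. We will use the inequality $1-x\ge3^{-3x/2}$ for $x\in[0,2/3]$.

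Suppose first that $\Delta\le\min\{\ell^2,n\}/100$. Lemma 3.1(iii) gives a drop direction $z\in K$ with

$$
\Bigl\|\sum_i\sigma_iz_ir^i\Bigr\|\le\frac{\sqrt\Delta}{\ell}\le0.1 .
$$

Let $\pi_j:=\sum_{i:j(i)=j}\sigma_i$. Since $\|y^i\|^2=n$, we have $n\pi_j\le1+\Delta$, so $\pi_j\le0.51$. By Cauchy–Schwarz, the $j$th coordinate of $\sum_i\sigma_iz_ia^i$ has absolute value at most $\sqrt{\pi_j}$. Therefore $\|Tz\|\le1.1$ and $(Tz)_j^2\le(\sqrt{0.51}+0.1)^2<2/3$. The product in (7) is then at least $1/9$.

Suppose now that $\Delta>\min\{\ell^2,n\}/100$, and put $\delta:=\Delta/(2n+2)$. The sum

$$
\sum_{i\in\mathcal A}\sigma_i\bigl(1+\|a^i\|^2+\tfrac12\|r^i\|^2\bigr)=(n+1)(1-\delta)
$$

has at least $n+1$ terms, so one of them is at most $1-\delta$. Delete the corresponding index $i$. In (6), we then have

$$
c_{j(i)}+\tfrac12\sum_{j\ne j(i)}c_j\le\frac{1-\delta-\sigma_i}{1-\sigma_i}\le1-\delta .
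$$

Since $c_{j(i)}$ is the largest of the $c_j$, each of the others is at most $2/3$, and their sum is at most 2. The factor (6) is thus at least $\delta/27\ge\min\{1,\ell^2/n\}/8100$. □

**Theorem 3.1** *For every $n\ge2$,*

$$
L(n,k)\le\frac{n-k}{2(k-n/k)}\qquad\text{for }\sqrt n<k\le n, \tag{8}
$$

$$
L(n,0)\le L(n,k)+k\log\frac{300\sqrt n}{k}\qquad\text{for }1\le k\le\sqrt n . \tag{9}
$$

*Proof* Remove points one at a time, choosing a maximizer of $W$ for the current set before each removal. Suppose that $n+\ell$ points remain. A point of weight zero can be removed without loss. If there is no such point, then $\dim K\ge\ell$, and Lemmas 3.2 and 3.3 bound the decrease of $V^2$.

There is no loss while $\ell>n$. For $k>\sqrt n$, we obtain

$$
2L(n,k)\le\sum_{\ell=k+1}^n-\log\Bigl(1-\frac n{\ell^2}\Bigr)\le\frac{k^2}{k^2-n}\sum_{\ell=k+1}^n\frac n{\ell^2}\le\frac{n-k}{k-n/k}. \tag{10}
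$$

For $k\le\sqrt n$, the last $k$ removals decrease $\log V$ by at most $\sum_{\ell=1}^k\log(100\sqrt n/\ell)$. The bound $\log k!\ge k\log k-k$ gives (9). □

The repeated optimization in the proof of (8) can be avoided by keeping one more point.

**Algorithm 3.1** Pruning algorithm

Step 0. Input: $\mathcal S$, a weight vector $\sigma$ with $W(\sigma)>0$, and an integer $k\in(\sqrt n,n]$.
Step 1. While $\sigma$ has more than $n+k+1$ positive entries, do Steps 2–3.
Step 2. Compute a drop direction $z\in K$ as in Lemma 3.2, with $Tz=0$ if possible.
Step 3. $\sigma_i\leftarrow\sigma_i(1+z_i)$ for each $i$ in the support.
Step 4. Return $\mathcal X=\{x^i:\sigma_i>0\}$.

**Lemma 3.4** *If its input satisfies $V(\mathcal S)\le(1+\epsilon')\sqrt{n^nW(\sigma)}$, Algorithm 3.1 returns, in $O(mn^3)$ arithmetic operations, a set of at most $n+k+1$ points with*

$$
\log\frac{V(\mathcal S)}{V(\mathcal X)}\le\log(1+\epsilon')+\frac{n-k}{2(k-n/k)} .
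$$

*Proof* When the support has $n+\ell+1$ elements, $\dim K\ge\ell$. The total decrease of $\log W$ is therefore bounded by the sum in (10).

While the support has at least $2n+2$ elements, a direction with $Tz=0$ can be found on any $2n+2$ of them, and the step changes neither $u$ nor $v$. Afterwards, all matrices have order $O(n)$. The required direction is then either a kernel vector or $-Ce^i/C_{ii}$, where $C$ is the covariance matrix of $Z$ for the norm $\|Tz\|$ and $C_{ii}$ is its largest diagonal entry. Each of the at most $m$ iterations thus takes $O(n^3)$ operations. □

## 4 The Optimal Core Set Size

We first record the properties of $h$ that we need. It is positive and nonincreasing. As a finite-valued supremum of affine functions, it is convex and lower semicontinuous, and hence continuous on $[0,\infty)$.

Maximizing a quadratic in $\sqrt{\psi(t)}$ gives $h(s)\le1/(2s)$. Choosing $t$ with $\psi(t)=s^{-2}$ then shows that $h(s)\sim1/(2s)$ as $s\to\infty$. For $s=0$, the maximum is attained at the positive root $t=0.5828\ldots$ of $\psi(t)=t/2$, and $h(0)=0.2252\ldots$.

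### 4.1 Analysis of the Critical Range

Suppose that $n+\ell$ points remain, where $\ell$ is of order $\sqrt n$. If many of them have weight at most $t/n$, we can delete those at a cost of about $\psi(t)$ each. We will show that either such light points can be created almost for free, or some drop direction costs only about $(1-t)^2n/\ell^2$.

Let $\mathcal S$ be normalized and let $k/\sqrt n\to s\in(0,\infty)$. Fix $0<\xi<\min\{1/10,1/s\}$ and put $\ell_0:=\lceil\sqrt n/\xi\rceil$. We take $n$ to be large. The error terms in this subsection may depend on $s$ and $\xi$, but they are uniform in $\mathcal S$, $\sigma$, $\ell$, and $t$.

By (3) and (8), there is a weight vector $\sigma^0$ with $D(\sigma^0)\le2\xi\sqrt n$ whose support $\mathcal A_0$ has at most $n+\ell_0$ elements. If $|\mathcal A_0|\le n$, no further pruning is needed, so assume that $|\mathcal A_0|>n$.

We say that $\sigma$ has *type* $(\ell,t)$ if it is supported on at most $n+\ell$ elements of $\mathcal A_0$ and there is a set $I\subseteq\mathcal A_0$ with

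$$
|I|\ge\sqrt n\,\log n,\qquad\sum_{i\in I}\sigma_i\le\frac{t|I|}{n}.
$$

Taking $I=\mathcal A_0$ shows that $\sigma^0$ has type $(\ell_0,1)$.

**Lemma 4.1** *Let $\sigma$ have type $(\ell,t)$, where $k<\ell\le\ell_0$ and $0<t\le1-\xi$. Suppose that $D(\sigma)\le\sqrt{n\log n}$. Then some $\sigma'$ of type $(\ell-1,t)$ satisfies $D(\sigma')\le D(\sigma)+\psi(t)+o(1)$.*

*Proof* We may assume that the support $\mathcal A$ has exactly $n+\ell$ elements, since otherwise $\sigma'=\sigma$ works. Then $|I\cap\mathcal A|\ge|I|-\ell_0=(1-o(1))|I|$. Averaging over $I\cap\mathcal A$ and using (5), we find $i\in I\cap\mathcal A$ with

$$
n\sigma_i+(\log n)^{1/4}\sigma_i\|x^i-y^i\|^2\le t+o(1).
$$

Hence $n\sigma_i\le t+o(1)$ and $\sigma_i\|x^i-y^i\|^2=o(1)$. Since $\|x^i\|^2=n$, it follows that $\sigma_i\|y^i\|^2\le n\sigma_i+o(1)$.

By (6), deleting $i$ multiplies $W$ by at least $\exp(n\sigma_i)(1-n\sigma_i-o(1))$. Thus $D$ increases by at most $\psi(n\sigma_i)+o(1)\le\psi(t)+o(1)$. The total weight of $I$ does not increase, because $i\in I$. □

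The next lemma is the main step.

**Lemma 4.2** *Let $\sigma$ have type $(\ell,t)$, where $k<\ell\le\ell_0$ and $0<t\le1$. Suppose that $D(\sigma)\le\sqrt{n\log n}$. Then at least one of the following holds.*

(a) *Some $\sigma'$ of type $(\ell-1,t)$ satisfies $D(\sigma')\le D(\sigma)+(1-t+2\xi)^2n/\ell^2+o(1)$.*

(b) *We have $t>\xi$, and some $\sigma'$ of type $(\ell,t-\xi)$ satisfies $D(\sigma')\le D(\sigma)+o(\sqrt n)$.*

*Proof* Again, we may assume that $|\mathcal A|=n+\ell$. Choose a subspace $H\subseteq K$ of dimension exactly $\ell-2$ on which $\sum_{i\in I\cap\mathcal A}\sigma_iz_i=0$. Put $\Lambda:=\sqrt{n/\log n}$ and equip $H$ with the norm

$$
\|z\|_*^2:=\|Tz\|^2+\Lambda\sum_{i\in\mathcal A}\Bigl(\sigma_i+\frac1{n+\ell}\Bigr)z_i^2 .
$$

By Cauchy–Schwarz and this definition,

$$
(Tz)_j^2\le\sum_i\sigma_iz_i^2\le\frac{\|z\|_*^2}{\Lambda},\qquad\|z\|^2\le\frac{n+\ell}{\Lambda}\|z\|_*^2. \tag{11}
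$$

Let $Z$, $R_i$, and $R$ be as in Lemma 3.1. Put

$$
\bar R:=\frac{\ell}{(1-t+2\xi)\sqrt n},
$$

which lies between two positive constants.

If $R\ge\bar R$, Lemma 3.1(i) gives a drop direction in $H$ with $\|Tz\|\le\|z\|_*\le1/\bar R$. By (11), $\|Tz\|_\infty=o(1)$. By (7), $D$ increases by at most $\bar R^{-2}+o(1)$. The weight of $I$ is unchanged, so (a) holds.

Assume from now on that $R<\bar R$, and put $\rho_i:=R_i/\bar R\in[0,1]$. We prove (b) in three steps.

*Step 1: Many points can individually be made light.* By Lemma 3.1(ii) and (5),

$$
\ell-2=\mathbb E\|Z\|_*^2\le\sum_i\sigma_iR_i\|y^i\|+2\Lambda\bar R^2\le\sqrt n\sum_i\sigma_iR_i+\bar R\sqrt{D(\sigma)}+2\Lambda\bar R^2 .
$$

The last two terms are $o(\sqrt n)$. Dividing by $\bar R\sqrt n$ gives $\sum_i\sigma_i\rho_i\ge1-t+2\xi-o(1)$. The positive numbers

$$
\omega_i:=\sigma_i(1-\rho_i+\xi/2),\qquad i\in\mathcal A,
$$

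therefore sum to at most $t-4\xi/3$. In particular, $t>\xi$.

Let $J:=\{i\in\mathcal A:\omega_i\le(t-\xi)/n\}$. Then

$$
|\mathcal A\setminus J|\le n\,\frac{t-4\xi/3}{t-\xi}\le n(1-\xi/3),
$$

so $|J|\ge\xi n/3$.

*Step 2: One perturbation makes enough of them light.* Put $z:=Z/(\bar R\sqrt{\log n})$. Each $z_i$ is distributed as $\rho_iG/\sqrt{\log n}$, where $G$ is standard normal. Define

$$
\eta_i:=\min\{1,(\xi/2-\rho_i-z_i)_+\},\qquad\Psi:=\Bigl(\sum_{i\in J}\eta_i^2\Bigr)^{1/2}.
$$

For each $i$,

$$
\mathbb P(\eta_i\ge\xi/4)\ge\mathbb P\bigl(G\le-(1-\xi/4)\sqrt{\log n}\bigr)=n^{-(1-\xi/4)^2/2-o(1)}.
$$

Consequently, $\mathbb E\Psi^2\ge n^{1/2+\xi/5}$.

The Gaussian Poincaré inequality [12] implies that a $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$. Since $\Psi$ is 1-Lipschitz in $z$ for the Euclidean norm, (11) gives

$$
\operatorname{Var}\Psi\le\frac{n+\ell}{\Lambda\bar R^2\log n}=o(\sqrt n).
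$$

By Chebyshev's inequality, $\Psi^2\ge\sqrt n\,\log n$ with probability $1-o(1)$.

Some of the numbers $\sigma_i(1+z_i)$ may be negative. Their total negative mass $\nu:=\sum_i\sigma_i(-1-z_i)_+$ satisfies

$$
\mathbb E\nu\le\mathbb E\Bigl(\frac G{\sqrt{\log n}}-1\Bigr)_+\le\frac1{\sqrt{2\pi n\log n}} .
$$

Also, $\mathbb E\|z\|_*^2\le\ell/(\bar R^2\log n)$. By Markov's inequality, each of $\nu$ and $\|z\|_*^2$ exceeds four times its bound with probability at most $1/4$. We can therefore fix an outcome with

$$
\Psi^2\ge\sqrt n\,\log n,\qquad n\nu\le2\Lambda,\qquad\|z\|_*^2=o(\Lambda). \tag{12}
$$

*Step 3: Nonnegativity can be restored cheaply.* Define the weight vector $\sigma'_i:=\sigma_i(1+z_i)_+/(1+\nu)$, and let $I':=\{i\in J:\eta_i>0\}$. Then $|I'|\ge\Psi^2$, and $\sigma'_i\le\omega_i\le(t-\xi)/n$ for $i\in I'$. Thus $\sigma'$ has type $(\ell,t-\xi)$.

Since $z\in K$, we have, for every $j$ and every real $c$,

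$$
(1+\nu)\sum_i\sigma'_i(y^i_j-c)^2\ge\sum_i\sigma_i(1+z_i)(y^i_j-c)^2=1-2c(Tz)_j+c^2\ge1-(Tz)_j^2 .
$$

Hence $w_j$ is multiplied by at least $(1-(Tz)_j^2)/(1+\nu)$. By (11) and (12), $\|Tz\|_\infty=o(1)$, and so

$$
D(\sigma')-D(\sigma)\le n\nu+2\|Tz\|^2=O(\Lambda)=o(\sqrt n).
$$

This proves (b). □

It remains to decide when to switch from Lemma 4.2 to Lemma 4.1.

**Lemma 4.3** *If $k/\sqrt n\to s\in[0,\infty)$, then $\limsup L(n,k)/\sqrt n\le h(s)$.*

*Proof* Suppose first that $s>0$. For $q>0$, let $\theta(q)\in(0,1)$ be the unique solution of $q\sqrt{\psi(\theta)}=1-\theta$. It depends continuously on $q$.

Starting from $\sigma^0$, apply Lemma 4.2 until the current type satisfies $\ell=k$ or $t\le\theta(\ell/\sqrt n)$. Alternative (b) occurs at most $1/\xi$ times. Since $t$ never increases and $\sum_{i>\ell}i^{-2}\le1/\ell$, every iterate satisfies

$$
D(\sigma)\le2\xi\sqrt n+(1-t+2\xi)^2\,\frac n\ell+o(\sqrt n).
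$$

This is $O(\sqrt n)$, so the hypothesis on $D$ remains valid.

At termination, put $q:=\ell/\sqrt n$ and $\theta:=\theta(q)$. The last step either lowered $t$ by $\xi$ or changed $\theta(\ell/\sqrt n)$ by $o(1)$. Hence $t\ge\theta-2\xi$.

If $\ell>k$, then $t\le\theta<1$, so (b) has occurred and $t\le1-\xi$. In this case, apply Lemma 4.1 a further $\ell-k$ times, during which $D$ remains $O(\sqrt n)$. In either case, we end with a weight vector supported on at most $n+k$ points and satisfying

$$
\frac{D(\sigma)}{\sqrt n}\le2\xi+\frac{(1-\theta+4\xi)^2}{q}+(q-s)\psi(\theta)+o(1).
$$

By the choice of $\theta$, both $(1-\theta)^2/q$ and $q\psi(\theta)$ equal $(1-\theta)\sqrt{\psi(\theta)}$. The right-hand side is therefore at most $2h(s)+2\xi+10\xi/s+o(1)$. Use (3) and let $\xi\downarrow0$.

If $s=0$, use $L(n,k)\le L(n,0)$ and apply (9) at $\lfloor s'\sqrt n\rfloor$, where $0<s'<1$. By the case just proved, the upper limit is at most $h(0)+s'\log(300/s')$. Let $s'\downarrow0$. □

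### 4.2 Worst-Case Examples

Two families of sets show that the preceding bounds are asymptotically sharp.

**Example 4.1** The set $\mathcal S=\{\pm\sqrt n\,e^j:j=1,\dots,n\}$ is normalized. A subset with $V>0$ must meet all $n$ antipodal pairs, so $L(n,k)=\infty$ for $k<0$.

Let $0\le k\le n$, and let $\sigma$ have $W(\sigma)>0$ and at most $n+k$ positive entries. Then at least $n-k$ pairs contribute exactly one point to its support. For each of the corresponding coordinates, $v_j^2=u_j^2/n$, and

$$
\phi(w_j)+v_j^2=u_j-1-\log u_j-\log(1-u_j/n)\ge(1+1/n)u_j-1-\log u_j\ge\log(1+1/n).
$$

By (3) and (4),

$$
L(n,k)\ge\frac{n-k}{2}\log\Bigl(1+\frac1n\Bigr). \tag{13}
$$

The second example combines spiky points, which are needed for the axes, with flat points, which are needed for the center. A small offset forces a good weight vector to use the two kinds in a prescribed proportion.

**Example 4.2** Fix $t\in(0,1)$, let $n$ be large, and let $p$ be the largest prime not exceeding $n$. By the prime number theorem, $p/n\to1$. In $\mathbb R^p$, let $P$ be the orthogonal projection onto $e^\perp$. Let $F_{ji}:=\chi(j-i)$, where $\chi$ is the Legendre symbol modulo $p$. The matrix $F$ has zero diagonal and entries $\pm1$ elsewhere, and it satisfies [11]

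$$
Fe=F^Te=0,\qquad F^TF=pP .
$$

Put $a:=p^{-1/8}$ and define

$$
g^i:=(1-t)a\,e+b\sqrt p\,Pe^i,\qquad f^i:=-ta\,e+c\,Fe^i,\qquad i=1,\dots,p,
$$

where $b,c>0$ are chosen so that $\|g^i\|^2=\|f^i\|^2=n$. Then $b,c\to1$. Place these points in the first $p$ coordinates of $\mathbb R^n$. The set $\mathcal S_t$ consists of them and the points $\pm\sqrt n\,e^j$, $p<j\le n$.

Give weight $t/n$ to each $g^i$, weight $(1-t)/n$ to each $f^i$, and weight $1/(2n)$ to each remaining point. Then $v=0$, and $u_j=1$ for $j>p$. The first $p$ second moments sum to $p$ and are equal by cyclic symmetry. Thus $\mathcal S_t$ is normalized.

**Lemma 4.4** *Let $\sigma$ be a weight vector on $\mathcal S_t$ with at most $n+k$ positive entries and $D:=D(\sigma)\le\sqrt n$. Let $r$ be the number of points $g^i$ of weight zero. Then $k+r\ge1$ and*

$$
(1+o(1))D\ge(1-t)^2\Bigl(\frac p{k+r}-1\Bigr)+r\,\psi(t), \tag{14}
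$$

*where the error term depends only on $n$ and $t$.*

*Proof* Let $\lambda,\mu\in\mathbb R^p$ list the weights of the $g^i$ and the $f^i$, and put $\alpha:=e^T\lambda$ and $\beta:=e^T\mu$. We first determine $\alpha$ and $\beta$. By (5),

$$
n(1-\alpha-\beta)=\sum_{j>p}u_j\le n-p+\sqrt{n-p}\,(2\sqrt D+D)=o(n).
$$

The first $p$ coordinates of $v$ form the vector

$$
a\bigl((1-t)\alpha-t\beta\bigr)e+b\sqrt p\,P\lambda+cF\mu. \tag{15}
$$

Its last two terms are orthogonal to $e$. Since $\|v\|\le n^{1/4}$ and $\|ae\|=p^{3/8}$, we get $(1-t)\alpha-t\beta=o(1)$. Hence $\alpha=t+o(1)$ and $\beta=1-t+o(1)$.

Next, we estimate the error in the axes. Put $\gamma:=(1-t)a-b/\sqrt p=o(1)$ and $\kappa:=b^2p+2\gamma b\sqrt p\sim p$. Squaring the coordinates of the points gives, for $j\le p$,

$$
u_j=\bar u+\kappa\lambda_j-2tac\,(F\mu)_j-c^2\mu_j, \tag{16}
$$

where $\bar u:=\gamma^2\alpha+(t^2a^2+c^2)\beta=1-t+o(1)$. Since $|(F\mu)_j|\le1$, each $j$ with $\lambda_j=0$ has $w_j\le u_j\le1-t+o(1)$. The function $\phi$ decreases on $(0,1]$ and $\phi(1-t)=\psi(t)$. Therefore

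$$
\sum_j\phi(w_j)\ge(1-o(1))\,r\,\psi(t). \tag{17}
$$

We now estimate the error in the center. Apply $P$ to (16), and use (5) and $\|F\mu\|=\sqrt p\,\|P\mu\|$. This yields

$$
\kappa\|P\lambda\|\le(2+n^{1/4})\sqrt D+o(1)\|F\mu\|,
$$

and hence $b\sqrt p\,\|P\lambda\|\le o(1)(\sqrt D+\|F\mu\|)$. By (15), $c\|F\mu\|\le\|v\|+b\sqrt p\,\|P\lambda\|$. Together with $\|v\|^2\le D$, these inequalities give $\|F\mu\|^2\le\|v\|^2+o(1)D$.

Let $q$ be the number of positive entries of $\mu$. Since $\beta>0$, we have $1\le q\le p$, and

$$
\|v\|^2+o(1)D\ge\|F\mu\|^2=p\|\mu\|^2-\beta^2\ge\beta^2\Bigl(\frac pq-1\Bigr). \tag{18}
$$

Adding (17) and (18) and using (4), we obtain (14) with $q$ in place of $k+r$.

Finally, each coordinate $j>p$ requires a point of its own, because $W(\sigma)>0$. Thus $(p-r)+q+(n-p)\le n+k$, that is, $q\le k+r$. □

### 4.3 The Main Results

**Theorem 4.1** *As $n\to\infty$, uniformly over the integers $0\le k<n$,*

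$$
L(n,k)=(1+o(1))\,\frac{n-k}{\sqrt n}\,h\!\left(\frac k{\sqrt n}\right).
$$

*In particular, $L(n,0)\sim h(0)\sqrt n$ with $h(0)=0.2252\ldots$, and $L(n,k)\sim(n-k)/(2k)$ whenever $k/\sqrt n\to\infty$.*

*Proof* By Lemma 4.3, $2L(n,k)\le2L(n,0)\le\sqrt n$ for large $n$. Lemma 4.4 therefore applies to the best weight vector on $\mathcal S_t$ with at most $n+k$ positive entries, for which $D\le2L(n,k)$.

By passing to subsequences, it suffices to consider sequences along which $k/n$ converges and $k/\sqrt n$ converges in $[0,\infty]$.

Suppose that $k/\sqrt n\to s<\infty$. We must show that $L(n,k)/\sqrt n\to h(s)$. The upper bound is Lemma 4.3. In (14), write $r=(k+r)-k$ and apply the arithmetic-geometric mean inequality to get

$$
(2+o(1))L(n,k)\ge2(1-t)\sqrt{p\,\psi(t)}-k\,\psi(t)-1 .
$$

Taking $t$ to be a maximizer in the definition of $h(s)$ gives the lower bound.

Suppose that $k/\sqrt n\to\infty$. Since $h(s)\sim1/(2s)$, we must show that $L(n,k)\sim(n-k)/(2k)$. The upper bound is (8). If $k/n\to1$, the lower bound is (13).

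Otherwise, $p-k\sim n-k$. Fix $t\in(0,1)$. We have $p/(k+r)\ge p/k-rp/k^2$, and $p/k^2\le\psi(t)$ for large $n$. Thus (14) gives

$$
(2+o(1))L(n,k)\ge(1-t)^2\,\frac{p-k}{k}.
$$

Letting $t\downarrow0$ after $n\to\infty$ finishes the proof. □

Let $N(n,\epsilon)$ be the least integer such that every finite subset of $\mathbb R^n$ has an $\epsilon$-core set with at most that many points.

**Theorem 4.2** *Fix $\epsilon>0$ and put $\tau:=1/(1+2\log(1+\epsilon))$. Then*

$$
(1+\tau-o(1))\,n\le N(n,\epsilon)\le(1+\tau)\,n+O(1).
$$

*Moreover, given $m$ points that affinely span $\mathbb R^n$, an $\epsilon$-core set with at most $(1+\tau)n+O(1)$ points can be computed deterministically in $O(mn^6)$ arithmetic operations. The implied constants depend only on $\epsilon$.*

*Proof* We have $N(n,\epsilon)=n+\min\{k:L(n,k)\le\log(1+\epsilon)\}$, and $(1-\tau)/(2\tau)=\log(1+\epsilon)$. For fixed $x\in(0,\tau)$, Theorem 4.1 gives

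$$
L(n,\lfloor xn\rfloor)\to\frac{1-x}{2x}>\log(1+\epsilon).
$$

Since $L$ is nonincreasing in $k$, the lower bound follows.

For the upper bounds, let $k:=\lceil\tau n+1/\tau+2\rceil$, and suppose that $k\le n$. Then $k-n/k\ge\tau n$, so

$$
\frac{n-k}{2(k-n/k)}\le\frac{(1-\tau)n-2}{2\tau n}\le\log(1+\epsilon)-\frac1n .
$$

The bound on $N(n,\epsilon)$ follows from (8). For $\epsilon'\in(0,1)$, the algorithm of [1] computes a weight vector with $V(\mathcal S)\le(1+\epsilon')\sqrt{n^nW(\sigma)}$ in $O(mn^5/\epsilon')$ operations [1, (31) and Theorem 4.2]. Take $\epsilon'=\min\{\epsilon,1/n\}$ and apply Lemma 3.4. For the finitely many $n$ with $k>n$, use $k=n$ instead. □

**Remark 4.1** The sets in Examples 4.1 and 4.2 have exactly $2n$ points. The lower bounds therefore hold even for inputs of that size, and they apply to every method of choosing the subset.

**Remark 4.2** Accuracy is often measured per axis, by allowing a volume ratio of $(1+\delta)^n$ as in [4]. By Theorem 4.1 and Example 4.1, for large $n$ the optimal core set size in this sense is exactly $n$ whenever $\delta\ge0.23/\sqrt n$. It exceeds $n$ whenever $\delta\le0.22/\sqrt n$.

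## 5 Concluding Remarks

We have determined, to leading order, the whole trade-off between the size of a core set for the MVAE and the volume that it certifies. Well above $n+\sqrt n$ points, the worst-case loss is due to the center alone and agrees with the loss for balls. With $n+O(\sqrt n)$ points, errors in the center and in the axes compete, and the function $h$ describes their balance.

Our lower bounds are asymptotic, and the second-order term of $N(n,\epsilon)$ remains open. It would also be of interest to find the analogue of (1) for ellipsoids with block-diagonal shape matrices, which interpolate between the axis-aligned and the unrestricted problems.
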